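# An exact test for the positive semidefiniteness of string kernels with weighted shifts, and a threshold law for other structured data

Claude

*Autonomous unpublished manuscript*

**Abstract.** String kernels with weighted shifts compare characters and substrings at different positions, and they are positive semidefinite only for suitable weights. Shin (2007) gave a nearly exact criterion for kernels that compare single characters under a single shift. That criterion and its generalizations ask for positive semidefiniteness for all character kernels at once, although an application uses only one. We give a necessary and sufficient condition for each individual non-constant character kernel. It covers any number of shifts, contiguous and non-contiguous substrings, and arbitrary real weights depending on the lengths and end positions of the substrings. It can be checked in time polynomial in the string length, and in linear time for contiguous substrings of bounded length and shift. The character kernel enters through a single number, which must reach a threshold determined by the weights. We prove this threshold law for general structured data and derive an exact criterion for depth-weighted tree kernels. For powers of shift kernels, we show that the decision problem is coNP-hard.

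## 1 Introduction

Kernel methods for biological sequences and texts often use both the patterns that occur in a string and the places where they occur. Since a pattern may be slightly displaced, it is natural to compare occurrences at different positions and to weight each comparison by the displacement, or *shift* ([1, 2]). The resulting function need not be positive semidefinite: some of its Gram matrices may have negative eigenvalues. One therefore needs to know which weights are admissible.

The main theorem of Shin ([3]) answers this question with four limitations. It treats one shift, it compares single characters, and it leaves marginal cases undecided. Moreover, when its condition fails, it only says that *some* character kernel is bad, and this need not be the one in use. For several shifts, substrings and trees, [3] gives sufficient conditions only.

The present paper removes all four limitations (see Section 3 for the statements and Sections 5 to 7 for the proofs). The exact answer can differ greatly from the known conditions. For example, some shift weights are admissible at every string length on four letters, but not on five. No criterion that is uniform in the character kernel can accept such weights. Section 4 develops the underlying framework and applies it to trees.

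## 2 A survey of kernels with shifts and of known criteria

Strings have length $L$ over an alphabet $\mathcal A$, which may be infinite. A *character kernel* is a non-constant positive semidefinite kernel $k$ on $\mathcal A$. The main example is Kronecker's $\delta$.

Let $D_n$ be the set of $n$-element subsets $I=\{i_1<\dots<i_n\}$ of $\{1,\dots,L\}$. For $I,J\in D_n$, put

$$k(x[I],y[J])=\prod_{a=1}^n k(x_{i_a},y_{j_a}).$$

The *span* $\langle I\rangle$ is the integer interval $[i_1,i_n]$, and $\mathcal P_n=\{\langle I\rangle: I\in D_n\}$. Thus $\mathcal P_1$ consists of the singletons, and for $n\ge2$, $\mathcal P_n$ consists of the intervals $P$ with $|P|\ge n$ elements.

We write $M\succeq0$ when a matrix or kernel $M$ is positive semidefinite. Entries with indices out of range are zero, and $0^0=1$. We freely use that sums and products of positive semidefinite kernels are positive semidefinite. We also use Haussler's lemma ([4]): if $\kappa\succeq0$, then $(X,Y)\mapsto\sum_{x\in X,\,y\in Y}\kappa(x,y)$ is positive semidefinite on finite sets.

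### 2.1 Kernels that compare characters

These kernels have the form

$$K(x,y)=\sum_{i,j=1}^L c_{ij}\,k(x_i,y_j). \tag{1}$$

In [3], $c_{ij}=w_{\min\{i,j\}}\bar w_{|i-j|}$, with positional weights $w_i$, shift weights $\bar w_s$, and $\bar w_0=1$. Suppose that only one positive shift $s$ has non-zero weight. For $1\le a\le s$ and $s(b-1)+a\le L$, define

$$\gamma^{(a)}_0=1,\quad \gamma^{(a)}_1=w_a,\quad \gamma^{(a)}_b=w_{s(b-1)+a}\gamma^{(a)}_{b-1}-\bar w_s^2w_{s(b-2)+a}^2\gamma^{(a)}_{b-2}. \tag{2}$$

Theorem 1 of [3] states that $K\succeq0$ for every $k$ if all these numbers are positive, and that $K\not\succeq0$ for some $k$ if one of them is negative.

### 2.2 Kernels that compare substrings

We study the class

$$K(x,y)=\sum_{n=1}^d\ \sum_{I,J\in D_n}c^{(n)}_{\langle I\rangle\langle J\rangle}\,k(x[I],y[J]), \tag{3}$$

where $d\le L$ and each $C^{(n)}=[c^{(n)}_{PQ}]$ is an arbitrary real symmetric matrix indexed by $\mathcal P_n$. The case $d=1$ is Eq. (1). The class also contains every kernel in Table 1 of [3]: the spectrum kernel, the subsequence kernel with gap decay, the weighted-degree kernel with and without shifts, and the non-contiguous kernel with shifts.

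### 2.3 General criteria and related methods

Shin and Kuboyama ([5]) proved that a polynomial in the values $k(x_i,y_j)$ is positive semidefinite for all $k$ if it has a positive semidefinite coefficient matrix. They also proved the converse in degree one. Their mapping kernel theorem ([6]) likewise quantifies over all base kernels. Sufficiency for Eq. (1) appears again in Baisero, Pokorny and Ek ([7]). For Eq. (3), this line of work gives the sufficient condition

$$C^{(1)}\succeq0,\ \dots,\ C^{(d)}\succeq0. \tag{4}$$

Our tools have precedents in other problems. Splitting off a constant component at each position is the idea of the Hoeffding decomposition. Amin, Marks and Weinstein ([8]) use such a splitting, and the reciprocal of the number $\rho(k)$ below, to study the flexibility of alignment kernels. The blocks in Section 4 are related to the decomposition of the planar rook algebra by Flath, Halverson and Herbig ([9]). Lemma 1 is an instance of the classical $\mathfrak{sl}_2$ raising and lowering argument. Even-Zohar, Lakrec and Tessler ([10]) use a closely related decomposition to diagonalize the asymptotic covariances of subword counts.

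## 3 Our contributions

Extend $k$ bilinearly to finite formal combinations $e=\sum_\alpha e(\alpha)\,\alpha$ of letters, and call $\sum_\alpha e(\alpha)$ the *mass* of $e$. Define

$$\rho=\rho(k)=\inf\{k(e,e): e\text{ has mass }1\}\ \ge 0 .$$

By homogeneity, $k-z\succeq0$ for a constant $z$ exactly when $z\le\rho$. If $\mathcal A$ is finite and $k$ has an invertible Gram matrix $\Gamma$, then $\rho=1/(\mathbf 1^{\mathsf T}\Gamma^{-1}\mathbf 1)$. In particular, $\rho(\delta)=1/q$ on $q$ letters.

Let $\varepsilon_a(g)$ be the number of ways to write the integer $g$ as an ordered sum of $a$ positive integers. It equals $\binom{g-1}{a-1}$ for $g\ge a\ge1$, equals $1$ for $g=a=0$, and is zero otherwise. For intervals $P=[p_1,p_2]$ and $P'=[p_1',p_2']$, put

$$E_{ab}(P,P')=\varepsilon_a(p_1-p_1')\,\varepsilon_b(p_2'-p_2).$$

This counts the ways to add $a$ positions to the left of $P$ and $b$ positions to its right so that the span becomes $P'$. For $P,Q\in\mathcal P_n$ and integers $\nu\ge1$, define

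$$A^{(n)}_{PQ}=\sum_{a,b\ge0}\rho^{a+b}\sum_{P',Q'}E_{ab}(P,P')\,E_{ab}(Q,Q')\,c^{(n+a+b)}_{P'Q'}, \tag{5}$$

$$B^{(n,\nu)}_{PQ}=\sum_{t\ge0}\rho^t\,\frac{\binom{|P|-n}{t}\binom{|Q|-n}{t}}{\binom{\nu+t-1}{t}}\,A^{(n+t)}_{PQ}. \tag{6}$$

Both matrices vanish for $n>d$. Finally, put

$$b_0=\sum_{n=1}^d\rho^n\sum_{P,Q}\varepsilon_{n-1}(|P|-1)\,\varepsilon_{n-1}(|Q|-1)\,c^{(n)}_{PQ},\qquad \nu_n=\max\{1,\,2n-4\}.$$

Our main result is the following.

**Theorem 1.** *For any character kernel $k$, the kernel of Eq. (3) is positive semidefinite if and only if*

$$b_0\ge0\quad\text{and}\quad B^{(n,\nu_n)}\succeq0\ \text{ for } n=1,\dots,d. \tag{7}$$

*Moreover, there is a threshold $\rho^*\in[0,\infty]$, depending only on the weights, such that (7) holds if and only if $\rho(k)\ge\rho^*$.*

On $q$ letters, the full Gram matrix of $K$ has order $q^L$. Condition (7) involves only $d\le L$ matrices of order at most $L(L+1)/2$. Given $\rho$, it is therefore decided by a number of arithmetic operations polynomial in $L$, uniformly in $d$ and in the alphabet. The inequality $b_0\ge0$ is automatic for non-negative weights.

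At $\rho=0$ we have $b_0=0$ and $B^{(n,\nu)}=C^{(n)}$. Hence the known condition (4) is exactly the case $\rho^*=0$, and no criterion that certifies all character kernels at once can go beyond it. Also, $B^{(d,\nu)}=C^{(d)}$ for every $\rho$. So the weights of the longest substrings must be positive semidefinite whichever $k$ is used, while those of shorter substrings need not be.

For contiguous substrings, and in particular for the weighted-degree kernel with shifts, the test is simpler.

**Corollary 1.** *Suppose that $c^{(n)}_{PQ}=0$ unless $|P|=|Q|=n$, and index such intervals by their first positions. Then $K\succeq0$ if and only if $b_0\ge0$ and the $d$ matrices*

$$A^{(n)}_{ij}=\sum_{a,b\ge0}\rho^{a+b}\,c^{(n+a+b)}_{i-a,\,j-a}\qquad(1\le i,j\le L-n+1) \tag{8}$$

*are positive semidefinite. If $c^{(n)}_{ij}=0$ for $|i-j|>S$, this can be decided in $O(dL(S+1)^2)$ arithmetic operations.*

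As an example, let $d=2$ and $\beta,\bar w\ge0$. Compare characters with weight $1$ at shift $0$ and weight $\bar w$ at shift $1$. Compare contiguous substrings of length two with weight $\beta$, at shift $0$ only. Then $A^{(2)}$ is $\beta$ times the identity, and $A^{(1)}$ is tridiagonal with off-diagonal entries $\bar w$. Its diagonal entries are $1+2\rho\beta$, except for $1+\rho\beta$ at the two ends. Therefore

$$K\succeq0\ \text{ for all }L\iff \bar w\le\tfrac12+\rho\beta .$$

Sufficiency follows from diagonal dominance, and necessity from the test vector $(1,-1,1,\dots)$ as $L\to\infty$. Condition (4) permits only $\bar w\le\frac12$, however large $\beta$ is. For $\beta=1$, $\bar w=\frac34$ and $k=\delta$, the kernel is positive semidefinite at all lengths exactly when the alphabet has at most four letters.

In the original setting of [3], we obtain the marginal cases and a converse for every individual $k$.

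**Corollary 2.** *Let $K$ be the single-shift kernel of Section 2.1 with positive weights, and let $k$ be any character kernel. Then $K\succeq0$ if and only if all the numbers in Eq. (2) are non-negative and $\gamma_b^{(a)}>0$ whenever $sb+a\le L$.*

Shift kernels are also used inside powers, as in the codon-improved kernel ([1]). Unless P = NP, no polynomial-time test covers powers in general.

**Theorem 2.** *Fix $q\ge2$, and let $k=\delta$ on $q$ letters. Given a symmetric matrix $[c_{ij}]$ of non-negative integers and a positive integer $p$, all written in unary, it is coNP-hard to decide whether the $p$-th power of the kernel of Eq. (1) is positive semidefinite.*

Theorem 2 concerns general coefficient matrices. It makes no claim about the particular weights of [1].

## 4 A framework for kernels over structured data with a fixed character kernel

Consider the following setting.

- There is a family of *shapes*, each with a finite linearly ordered set of positions.
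- A data point $x$ is a shape with a letter $x_i$ at each position $i$.
- A *part* is a shape together with a subset $I$ of its positions, possibly empty. We denote it simply by $I$.
- A real weight $c(I,J)=c(J,I)$ is given for every two parts of equal size.

Strings of varying length and ordered trees are examples. Define

$$K_k(x,y)=\sum_{|I|=|J|}c(I,J)\,k(x[I],y[J]), \tag{9}$$

where $I$ and $J$ range over the parts of the shapes of $x$ and $y$, respectively.

We say that $(I',J')$ *extends* $(I,J)$ if the respective shapes agree and each pair $(i_a,j_a)$ is one of the pairs $(i'_b,j'_b)$. For $m\ge0$, let $M_m(z)$ be the matrix indexed by the parts of size $m$ with entries

$$M_m(z)[I,J]=\sum_{(I',J')\text{ extends }(I,J)}z^{|I'|-m}\,c(I',J').$$

For an infinite matrix, positive semidefiniteness refers to all finite principal submatrices.

**Theorem 3.** *For every character kernel $k$, we have $K_k\succeq0$ if and only if $M_m(\rho(k))\succeq0$ for all $m\ge0$. There is $\rho^*\in[0,\infty]$, depending only on $c$, such that this holds if and only if $\rho(k)\ge\rho^*$.*

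*Proof.* Write each factor $k$ in Eq. (9) as $z+(k-z)$ and expand:

$$K_k(x,y)=\sum_{m\ge0}\ \sum_{|I|=|J|=m}M_m(z)[I,J]\ (k-z)(x[I],y[J]). \tag{10}$$

Suppose that $z\le\rho(k)$ and that all $M_m(z)\succeq0$. For each $m$, the summand is a product of positive semidefinite kernels in the variables $(x,I)$ and $(y,J)$. Haussler's lemma gives $K_k\succeq0$.

Conversely, suppose that $K_k\succeq0$. There is a difference $u=\alpha-\alpha'$ of two letters with $k(u,u)>0$, since otherwise the Cauchy–Schwarz inequality would make $k$ constant. Take any $e$ of mass $1$, and replace it by $e-\frac{k(e,u)}{k(u,u)}u$. This keeps the mass equal to $1$, does not increase $k(e,e)$, and achieves $k(e,u)=0$. So we may assume that $k(e,u)=0$, with $z=k(e,e)$ as close to $\rho(k)$ as we wish.

For a part $I$, put $\mu^I_i=u$ at the positions $i\in I$, and $\mu^I_i=e$ at the other positions of its shape. Let $\xi_I$ be the finite combination of data points of that shape in which $x$ has coefficient $\prod_i\mu^I_i(x_i)$.

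Let $|I|=|J|=m$, and evaluate $K_k(\xi_I,\xi_J)$ bilinearly. The term $(I',J')$ of Eq. (9) contributes

$$c(I',J')\prod_b k\big(\mu^I_{i'_b},\mu^J_{j'_b}\big)\prod_{i\notin I'}\operatorname{mass}(\mu^I_i)\prod_{j\notin J'}\operatorname{mass}(\mu^J_j).$$

Since $u$ has mass $0$ and $k(u,e)=0$, this vanishes unless the pairs $(i'_b,j'_b)$ match $I$ bijectively with $J$. The matching preserves order, so $(I',J')$ then extends $(I,J)$. In that case the contribution is $c(I',J')\,k(u,u)^m z^{|I'|-m}$. Hence

$$K_k(\xi_I,\xi_J)=k(u,u)^m\,M_m(z)[I,J],$$

and $M_m(z)\succeq0$. The entries are polynomials in $z$, so letting $z\to\rho(k)$ proves the first assertion.

The set $T=\{z\ge0: M_m(z)\succeq0\text{ for all }m\}$ is closed. Let $z\in T$ and $z'>z$. The character kernel $k'(\alpha,\alpha')=z'+\alpha\alpha'$ on $\{0,1\}$ has $\rho(k')=z'$. Eq. (10) at $z$ shows that $K_{k'}\succeq0$, and the first assertion then gives $z'\in T$. So $T$ is empty or has the form $[\rho^*,\infty)$. □

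We apply this to the depth-weighted tree kernel proposed in [3]. The shapes are the ordered rooted trees with depths in $\{0,\dots,L-1\}$, with vertices listed in pre-order. A *subtree* is a non-empty connected set of vertices, and its depth is that of its top vertex. Write $I\cong J$ if two subtrees are isomorphic as unlabelled ordered rooted trees. For a real symmetric matrix $[c_{ij}]_{0\le i,j<L}$, let

$$K(x,y)=\sum_{I\cong J}c_{\operatorname{depth}(I),\operatorname{depth}(J)}\ k(x[I],y[J]). \tag{11}$$

For $k=\delta$, this is a weighted count of the pairs of identical labelled subtrees.

**Theorem 4.** *For any character kernel $k$, the kernel of Eq. (11) is positive semidefinite if and only if the $L\times L$ matrix $N_{ij}=\sum_{t\ge0}\rho^t c_{i-t,j-t}$ is positive semidefinite.*

*Proof.* Let $I_i$ be the part consisting of the leaf of the path with $i+1$ vertices. An extension of $(I_i,I_j)$ with non-zero weight is a pair of terminal segments of equal length. Thus $M_1(\rho)[I_i,I_j]=N_{ij}$, and Theorem 3 gives necessity.

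For sufficiency, let $p$ and $p'$ be vertices of $x$ and $y$. Let $F(p,p')$ be the sum of $k(x[I],y[J])$ over the subtrees $I\cong J$ with top vertices $p$ and $p'$. Let $F_0(p,p')$ be the same sum restricted to subtrees in which the top vertex does not have exactly one child. Let $F_1(p,p')$ be the sum of $F$ over all pairs of a child of $p$ and a child of $p'$.

Since $\cong$ is an equivalence relation, Haussler's lemma shows that $F$, $F_0$ and $F_1$ are positive semidefinite on trees with a marked vertex. We have $F=F_0+k(x_p,y_{p'})F_1$. Therefore

$$F-\rho F_1=F_0+(k-\rho)F_1\succeq0 .$$

Now $c_{ij}=N_{ij}-\rho N_{i-1,j-1}$, and every non-root vertex has exactly one parent. Hence

$$K(x,y)=\sum_{p,p'}N_{\operatorname{depth}(p),\operatorname{depth}(p')}\,(F-\rho F_1)(p,p'),$$

which is positive semidefinite when $N\succeq0$. □

For the weights $c_{ij}=w_{\min\{i,j\}}\bar w_{|i-j|}$ of [3], passing to $N$ just replaces $w_i$ by $\tilde w_i=\sum_{t=0}^i\rho^tw_{i-t}$.

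For instance, let $w_i=\theta^i$ with $\theta>0$, and use the single shift $1$ with weight $\bar w\ge0$. The ratios $\tilde w_{i+1}/\tilde w_i$ are at least $\max\{\theta,\rho\}$ and tend to this value. Scaling $N$ to unit diagonal gives off-diagonal entries $\bar w\sqrt{\tilde w_i/\tilde w_{i+1}}$. Diagonal dominance and alternating test vectors then show that

$$K\succeq0\ \text{ on trees of all heights}\iff \bar w\le\tfrac12\sqrt{\max\{\theta,\rho\}}.$$

The best bound valid for all $k$ is $\frac12\sqrt\theta$, which tends to zero with $\theta$. For $\delta$ on four letters, $\bar w=\frac14$ is admissible for every $\theta$.

## 5 Proof of Theorem 1

Eq. (3) is the case of Eq. (9) with one shape. Theorem 3 therefore gives the threshold, and it remains to show that (7) holds exactly when all $M_m=M_m(\rho)$ are positive semidefinite. These matrices have order $\binom Lm$, and we decompose them into small blocks.

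The definitions give $M_0=b_0$ and $M_1=A^{(1)}=B^{(1,1)}$. Fix $m\ge2$, and put $r=m-1$.

A set $I\in D_m$ is determined by its span $P$ and its gaps $g_a=i_{a+1}-i_a-1$. The gap vector can be any $g\in\mathbb Z_{\ge0}^r$ with coordinate sum $|g|=|P|-m$. Let $V_s$ be the real space with orthonormal basis $\{[l]: l\in\mathbb Z_{\ge0}^r,\ |l|=s\}$. Then

$$\mathbb R^{D_m}=\bigoplus_{P\in\mathcal P_m}V_{|P|-m}.$$

For $s\le G$, let $Z_{G,s}:V_s\to V_G$ have entries $\binom gl=\prod_a\binom{g_a}{l_a}$.

Let $I$ and $J$ correspond to $(P,g)$ and $(Q,g')$. An extension of $(I,J)$ is obtained in two stages. First, for some $l$, we insert $l_a$ positions into the $a$-th gap of both sets, in $\binom gl\binom{g'}l$ ways. Then we add equally many positions to the left of both spans, and equally many to the right. By Eq. (5), the second stage has total weight $A^{(m+|l|)}_{PQ}$. So, with $G=|P|-m$ and $H=|Q|-m$, the $(P,Q)$-block of $M_m$ is

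$$\sum_{s=0}^{\min\{G,H\}}\rho^s\,A^{(m+s)}_{PQ}\ Z_{G,s}Z_{H,s}^{\mathsf T}. \tag{12}$$

The next lemma provides bases adapted to all the maps $Z_{G,s}$ simultaneously.

**Lemma 1.** *There is a family of sequences $v=(v_0,v_1,\dots)$, each with a level $h=h(v)\ge0$ and with $v_t\in V_{h+t}$, such that the following hold.*

1. *For each $s$, the vectors $v_{s-h(v)}$ with $h(v)\le s$ form an orthogonal basis of $V_s$.*
2. *$\|v_t\|^2=\binom{2h+r+t-1}{t}$.*
3. *$Z_{G,h+t}\,v_t=\binom{G-h}{t}v_{G-h}$ for $G\ge h+t$.*
4. *If $r=1$, only the level $0$ occurs. If $r\ge2$, every level occurs.*

*Proof.* Let $1_a$ be the $a$-th unit vector of $\mathbb Z^r$. Define $U$, with transpose $U^{\mathsf T}$, by

$$U[l]=\sum_a(l_a+1)\,[l+1_a],\qquad U^{\mathsf T}[l]=\sum_a l_a\,[l-1_a].$$

Operations on different coordinates commute, and $(l_a+1)^2-l_a^2=2l_a+1$. Hence

$$U^{\mathsf T}U-UU^{\mathsf T}=(2s+r)\,\mathrm{id}\quad\text{on }V_s. \tag{13}$$

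In particular, $U$ is injective. With $V_{-1}=0$, the space $V_h$ is the orthogonal sum of $UV_{h-1}$ and $V_h\cap\ker U^{\mathsf T}$. For each $v_0$ in an orthonormal basis of the latter space, form the sequence $v_t=U^tv_0/t!$ of level $h$. The dimension $\binom{h+r-1}{r-1}$ of $V_h$ is constant in $h$ for $r=1$ and strictly increasing for $r\ge2$. This proves assertion 4.

Induction on $t$ using Eq. (13) gives

$$U^{\mathsf T}U^tv_0=t(2h+r+t-1)\,U^{t-1}v_0\qquad(t\ge1).$$

Taking inner products with $U^{t-1}v_0$ and iterating proves assertion 2. The same identity shows that every $v_t$ is an eigenvector of $U^{\mathsf T}U$. So, inductively, $U$ carries our orthogonal basis of $V_{s-1}$ to an orthogonal basis of $UV_{s-1}$. This proves assertion 1.

Finally, let $|l|=s$, $|g|=G$ and $g\ge l$ coordinatewise. There are $(G-s)!/\prod_a(g_a-l_a)!$ orders in which to raise $l$ to $g$. Each contributes $\prod_a g_a!/l_a!$ to the $(g,l)$-entry of $U^{G-s}$. Thus $Z_{G,s}=U^{G-s}/(G-s)!$, which gives assertion 3. □

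By assertion 1, the identity on $V_s$ equals $\sum_{h(v)\le s} v_tv_t^{\mathsf T}/\|v_t\|^2$, where $t=s-h(v)$. Insert this between the two factors $Z$ in Eq. (12). By assertions 2 and 3 and Eq. (6), the $(P,Q)$-block becomes

$$\sum_{v:\ h\le\min\{G,H\}}\rho^h\,B^{(m+h,\,2h+r)}_{PQ}\ v_{G-h}v_{H-h}^{\mathsf T}.$$

The restriction on $h$ says exactly that $P,Q\in\mathcal P_{m+h}$. The vectors $v_{|P|-m-h}$, placed in the summands indexed by $P$, form a basis of $\mathbb R^{D_m}$. Consequently,

$$M_m\ \text{ is congruent to }\ \bigoplus_v\ \rho^{h(v)}\,B^{(m+h(v),\ m+2h(v)-1)}. \tag{14}$$

*Necessity of (7).* Suppose that all $M_m\succeq0$. The cases $m=0,1$ give $b_0\ge0$ and $B^{(1,1)}\succeq0$, and Eq. (14) with $m=2$ gives $B^{(2,1)}\succeq0$. Let $3\le n\le d$. If $\rho>0$, take $m=3$ and $h=n-3$. This level occurs by assertion 4, so $B^{(n,2n-4)}\succeq0$. If $\rho=0$, then $B^{(n,\nu)}$ does not depend on $\nu$, and we take $m=n$ and $h=0$.

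*Sufficiency of (7).* Every block $B^{(n,\nu)}$ in Eq. (14) has $n\ge2$ and $1\le\nu\le\nu_n$. Indeed, $m=2$ gives only $(n,\nu)=(2,1)$, and $m\ge3$ gives $\nu=2n-m-1\le2n-4$. We show that (7) forces $B^{(n,\nu)}\succeq0$ throughout this range.

For $t\ge1$ and $\nu\ge2$, we have

$$\binom{\nu+t-2}{t}^{-1}-\binom{\nu+t-1}{t}^{-1}=\frac{t^2}{\nu(\nu-1)}\binom{\nu+t-1}{t-1}^{-1}.$$

This is the coefficient form of a classical contiguous relation for ${}_0F_1$, and it is checked by cancelling factorials. Combining it with $t\binom Xt=X\binom{X-1}{t-1}$ in Eq. (6) gives

$$B^{(n,\nu-1)}_{PQ}=B^{(n,\nu)}_{PQ}+\frac{\rho}{\nu(\nu-1)}\,(|P|-n)(|Q|-n)\,B^{(n+1,\nu+1)}_{PQ}. \tag{15}$$

We use downward induction on $n$, the claim being trivial for $n>d$. If $2\le\nu\le\nu_n$, then $\nu+1\le\nu_{n+1}$. So the last term of Eq. (15) defines a positive semidefinite matrix by the induction hypothesis. Starting from $B^{(n,\nu_n)}\succeq0$, we can therefore lower $\nu$ one step at a time.

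Since $\rho\ge0$, Eq. (14) now gives $M_m\succeq0$ for all $m\ge2$. The cases $m=0,1$ are part of (7). This proves Theorem 1. □

## 6 Proofs of Corollaries 1 and 2

*Corollary 1.* A non-zero term in Eq. (5) requires $n+a+b=|P'|\ge|P|+a+b$. Hence $|P|=n$, and $P'$ is $P$ lengthened by exactly $a$ positions on the left and $b$ on the right. The same holds for $Q$, so Eq. (5) reduces to Eq. (8).

Group the indices of $B^{(n,\nu)}$ by the length of the interval. The matrix is then block diagonal. One block is the matrix (8) for $n$, and the others are non-negative multiples of those for $n+t$ with $t\ge1$. So (7) is equivalent to the stated condition.

For the operation count, compute downward from $n=d$:

$$R^{(n)}_{ij}=c^{(n)}_{ij}+\rho R^{(n+1)}_{i-1,j-1},\qquad A^{(n)}_{ij}=R^{(n)}_{ij}+\rho A^{(n+1)}_{ij}\qquad(1\le i,j\le L-n+1).$$

All these matrices vanish for $|i-j|>S$. Test each $A^{(n)}$ by symmetric Gaussian elimination. Reject at a negative pivot, or at a zero pivot whose row is non-zero, and skip zero rows. Elimination preserves the band and costs $O((S+1)^2)$ operations per pivot. □

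*Corollary 2.* Here $d=1$ and $b_0\ge0$, so $K\succeq0$ if and only if $[c_{ij}]\succeq0$. As in [3], we group the positions by their residue $a$ modulo $s$. This splits the matrix into tridiagonal blocks with non-zero off-diagonal entries. Expanding along the last row shows that their leading principal minors are the $\gamma^{(a)}_b$. The proper ones are those with $sb+a\le L$.

Suppose that a block is positive semidefinite and has a singular proper leading submatrix. Pad a non-zero null vector of that submatrix with zeros. The quadratic form of the block vanishes on the padded vector, so it is a null vector of the block. Its last coordinate is zero, and the tridiagonal equations, read from the bottom, force all its coordinates to vanish. This is a contradiction. So the proper leading minors are positive, and the determinant is non-negative.

Conversely, assume these inequalities. Deleting the last row and column of a block leaves a positive definite matrix, by Sylvester's criterion. Its Schur complement is the ratio of the last two minors, which is non-negative. Hence the block is positive semidefinite. □

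## 7 Proof of Theorem 2

We use the following NP-complete problem (Schaefer [11]): given three-element subsets of $\{1,\dots,N\}$, decide whether some set meets each of them in exactly one element. We construct a kernel that is positive semidefinite exactly when no such set exists.

Take $n=2N+1$ unknowns $v_0,v_1,\dots,v_N,z_1,\dots,z_N$ and the equations

$$v_0+v_a+v_b+v_c=0\ \text{ for each given }\{a,b,c\},\qquad v_0+v_a+2z_a=0\ \text{ for }1\le a\le N.$$

Consider solutions in $\{-1,0,1\}^n$. If $v_0=0$, the second family forces every unknown to vanish. Otherwise we may assume $v_0=1$. The second family is then solvable exactly when every $v_a=\pm1$, and the first says that each triple contains exactly one $+1$. So a non-zero solution exists exactly when the instance is solvable.

Let $R$ be the coefficient matrix of the system, and put $C'=(n+1)R^{\mathsf T}R-\mathrm{Id}$. The entries of $R$ are non-negative integers and no column is zero. Hence $C'$ is a non-negative integer matrix with positive diagonal. For non-zero $v\in\{-1,0,1\}^n$,

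$$v^{\mathsf T}C'v\le-1\ \text{ if }Rv=0,\qquad v^{\mathsf T}C'v\ge1\ \text{ otherwise}. \tag{16}$$

Let $\Sigma\ge2$ be the sum of the entries of $C'$. Put $W=\Sigma^2$, $L=n+1$ and $p=8qLW$, and define

$$K'(x,y)=\sum_{i,j\le n}c'_{ij}\,\delta(x_i,y_j),\qquad K(x,y)=K'(x,y)+W\delta(x_L,y_L).$$

All these integers are polynomially bounded, and $K$ has the form (1). Note that $0\le K'\le\Sigma$ and $W\le K(x,x)\le2W$.

For strings $x,y$ and a letter $\alpha$, let $v^\alpha\in\{-1,0,1\}^n$ have coordinates $\delta(x_i,\alpha)-\delta(y_i,\alpha)$. Then

$$\Delta:=K'(x,x)+K'(y,y)-2K'(x,y)=\sum_\alpha (v^\alpha)^{\mathsf T}C'v^\alpha .$$

If $x_L=y_L$, expanding gives

$$K(x,x)K(y,y)-K(x,y)^2=W\Delta+\eta, \tag{17}$$

where $\eta=K'(x,x)K'(y,y)-K'(x,y)^2$ satisfies $|\eta|\le W$.

Suppose that a non-zero solution $v$ exists. Choose $x,y$ over two letters $\alpha,\alpha'$, with $x_L=y_L$, such that $v^\alpha=v$ and $v^{\alpha'}=-v$. Then $\Delta\le-2$, and (17) is negative. Since $K$ has non-negative values, the Gram matrix of $K^p$ on $\{x,y\}$ has negative determinant.

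Suppose that no non-zero solution exists, and let $x\ne y$. If $x_L=y_L$, at least two of the vectors $v^\alpha$ are non-zero, so $\Delta\ge2$ by (16). Then Eq. (17) gives

$$\frac{K(x,y)^2}{K(x,x)K(y,y)}\le1-\frac1{4W}.$$

If $x_L\ne y_L$, the left side is at most $\Sigma^2/W^2=1/W$, so the same bound holds. Scale the full Gram matrix of $K^p$ to unit diagonal. Its off-diagonal entries are non-negative and at most $e^{-p/(8W)}=e^{-qL}<q^{-L}$. The matrix has order $q^L$, so it is diagonally dominant, and $K^p\succeq0$. □
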